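\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{model}{Model}
\newtheorem{asmpt}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\man}{\mathcal{M}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nb}{\mathcal{N}}

\title{EmbedOR under Heavy Noise: Sharp Thresholds for Cluster-Preserving Visualizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EmbedOR algorithm of Saidi, Hickok, Rieck and Blumberg reweights a nearest neighbor graph by Ollivier-Ricci curvature before embedding it. Their main theorem shows that tSNE, run on the resulting metric, displays the connected components of a sampled manifold. It assumes a graph of linear degree, a small fraction of noisy vertices, a vanishing fraction of spurious edges, and a curvature exponent that grows with the sample size. We remove these assumptions. Suppose each vertex is noisy with probability $s$, and an adversary joins noisy vertices, raising each degree by a factor of at most $1+\theta$ and assigning false lengths to long-range edges. We prove that $s+\theta=1$ is the threshold for a guaranteed cluster-preserving visualization, already at logarithmic degree. When lengths are truthful, any fixed exponent works at any fixed noise level. For ambient Gaussian noise in fixed dimension, we prove success up to the information-theoretic threshold. The positive results also hold for the stochastic optimizer of EmbedOR itself, given a bounded repulsive gradient and a randomly perturbed initialization.
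\end{abstract}

\section{Introduction}

Stochastic Neighbor Embedding (SNE) algorithms such as tSNE \cite{tsne} and UMAP \cite{umap} are standard tools for looking at high-dimensional data, and the clusters in their output are routinely read as clusters in the data. Arora, Hu and Kothari \cite{ahk} justified this reading for tSNE when distances within a cluster are comparable to one another and smaller than distances between clusters. The components of a manifold usually fail this test: two concentric circles can be much closer to each other than either is wide.

Saidi, Hickok, Rieck and Blumberg \cite{embedor} addressed this by changing the metric. Their method, EmbedOR, stretches the negatively curved edges of a nearest neighbor graph, with a strength set by an exponent $p$. Their main theorem \cite[Theorem 3.3]{embedor} states that tSNE, applied to the stretched metric on $N$ samples, separates the components despite spurious edges. The theorem is restricted in several ways. The graph has a fixed radius, so its degrees are linear in $N$. Each vertex is noisy with probability below $3/(8e)\approx0.138$ and gains only $o(N)$ edges. The exponent $p$ must be at least of order $\log N$, and the bandwidths are set by a special formula instead of by perplexity. The authors also point out that the theorem covers neither ambient Gaussian noise nor the optimizer that EmbedOR uses.

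We lift these restrictions and determine how much noise the method can bear. On the geometric side, we find the exact noise level at which an edge between components can stop being negatively curved. On the algorithmic side, we do not reduce to \cite{ahk}. We show that the affinities have a spectral gap within each component and are negligible between components, and that these two properties suffice for both optimizers.

\subsection{Contributions}
\begin{enumerate}
\item We strengthen the main theorem of \cite{embedor} (Theorem \ref{thm:tsne}). In its setting, any edges at all may be added, $p$ may be any fixed number, the bandwidths come from perplexity, and the failure probability tends to zero. Our theorem also covers $\epsilon$-radius and $k$-nearest neighbor graphs of logarithmic degree.
\item We allow adversarial edges with false lengths, a setting in which the unstretched metric provably fails. The guarantee holds when $s+\theta<1$, where $s$ is the rate of noisy vertices and $\theta$ is the relative increase in degree. When $s+\theta>1$, it can fail for every $p$ (Theorem \ref{thm:sharp}).
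\item We prove a visualization guarantee for the stochastic gradient method of EmbedOR, with two numerical safeguards and a constant learning rate (Theorem \ref{thm:embedor}).
\item Under Gaussian noise, both algorithms succeed in polynomially many steps up to the noise level beyond which no algorithm can succeed (Theorem \ref{thm:gauss}).
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{embedor}, together with its predecessor \cite{orcml}, which prunes edges by curvature and analyzes bounded noise that tends to zero. Bourni, Maroulas and Rengaswami \cite{bmr} bound the curvature of edges between complete communities in terms of the total number of such edges. We adapt their four-valued Kantorovich potential to geometric graphs with a constraint at each vertex. Parthasarathy et al.\ \cite{pstw} filter randomly inserted edges from a geometric graph with the Jaccard index.

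Our analysis of tSNE combines the convex hull argument of Linderman and Steinerberger \cite{ls}, the centroid argument of \cite{ahk}, and the spectral view of Cai and Ma \cite{cm}. For Euclidean distances, the scale of the perplexity bandwidths was identified by Murray and Pickarski \cite{mp}. Work on UMAP-type methods has described their effective loss \cite{dh} and their forces \cite{if}; we know of no earlier cluster guarantee for the iterates of EmbedOR. We treat those iterates as perturbed randomized gossip \cite{gossip}, and we control the perturbation with an exponential potential of the kind used in load balancing \cite{ptw}. For Gaussian mixtures, the value of the exact recovery threshold is known \cite{cy}. Theorem \ref{thm:gauss} shows that the two embedding algorithms attain the corresponding threshold for components of any shape.

\section{Preliminaries}

\subsection{Differential Geometry}
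Let $\man\subset\R^D$ be a compact smooth $d$-dimensional submanifold with components $\man_1,\dots,\man_{n_C}$, where $n_C\ge2$. We write $d_\man$ for geodesic distance, $c_\man>0$ for the least Euclidean distance between two components, and $B(x,t)$ for a closed Euclidean ball. Let $\nu$ be a probability measure on $\man$ with a continuous positive density. We impose no balance condition on the masses of the components.

\subsection{Nearest Neighbor Graphs}
The $\epsilon$-radius graph on $X=\{x_1,\dots,x_N\}$ joins points at distance at most $\epsilon$. The $k$-nearest neighbor ($k$-NN) graph joins two points when either is among the $k$ nearest to the other, with ties included. For the $k$-NN graph we set $\epsilon=(k/N)^{1/d}$ and assume that $\man$ has no boundary. For the $\epsilon$-radius graph a smooth boundary is allowed.

\subsection{Ollivier-Ricci Curvature}
We use the variant of Ollivier's curvature \cite{ollivier} chosen in \cite{embedor}. For an edge $xy$ of a graph $G$, let $\nb_x$ be the set of neighbors of $x$ other than $y$, and let $\mu_x$ be uniform on $\nb_x$. Define $\nb_y$ and $\mu_y$ symmetrically. The curvature of the edge is
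\[\kappa(x,y)=1-W(\mu_x,\mu_y)\in[-2,1],\]
where $W$ is the $1$-Wasserstein distance for the hop metric of $G$.

\subsection{Stochastic Neighbor Embeddings}
Given distances $\Delta_{ij}\in[0,\infty]$ and a perplexity $\tau$, put
\[Z_i=\sum_{j\ne i}e^{-\Delta_{ij}^2/\sigma_i^2},\qquad p_{j|i}=\frac{e^{-\Delta_{ij}^2/\sigma_i^2}}{Z_i},\qquad P_{ij}=\frac{p_{j|i}+p_{i|j}}2,\]
where the bandwidth $\sigma_i$ is chosen so that $p_{\cdot|i}$ has entropy $\log\tau$. For a layout $y_1,\dots,y_N\in\R^2$, put $f_{ij}=(1+\|y_i-y_j\|^2)^{-1}$ and $q_{ij}=f_{ij}/\sum_{l\ne l'}f_{ll'}$. As in \cite{ahk,embedor}, tSNE with exaggeration $\alpha$ and step size $h$ starts from independent uniform points in $[-0.01,0.01]^2$ and repeats $T$ times the simultaneous update
\begin{equation}\label{eq:tsne}
y_i\gets y_i+h\sum_{j\ne i}\Big(\frac{\alpha P_{ij}}N-q_{ij}\Big)f_{ij}\,(y_j-y_i).
\end{equation}

The \emph{clusters} are the sets of samples drawn from each component. We write $i\sim j$ when $x_i$ and $x_j$ are in the same cluster.

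\begin{defn}[Full visualization \cite{ahk}]
A layout is a \emph{full visualization} if, whenever $i\sim j$ and $i\not\sim l$,
\begin{equation}\label{eq:full}
\|y_i-y_j\|\le\tfrac12\|y_i-y_l\|
\end{equation}
and $y_i\ne y_l$. We add the last condition to exclude layouts that merge clusters into a point.
\end{defn}

\section{Method and Theoretical Results}

\subsection{Setting and assumptions}

As in the probability estimates of \cite{embedor}, the manifold and the sampling measure are fixed and $N$ is large. The letters $c,C$ denote positive constants that depend only on the quantities declared fixed and may change between occurrences. In a hypothesis, $c$ is sufficiently small and $C$ is sufficiently large.

\begin{model}[Added edges]\label{m1}
Let $d\ge1$, and let $X$ consist of $N$ independent samples from $\nu$. Let $G_0$ be its $\epsilon$-radius or $k$-NN graph, with $N\epsilon^d\ge C\log N$ and $\epsilon$ bounded above. Fix $\theta<\infty$. An adversary forms $G$ by adding edges, so that each vertex $x$ gains at most $\theta\deg_{G_0}(x)$ of them. Every edge has length $\ell(x,y)=\|x-y\|$. The exponent $p\ge0$ in \eqref{eq:energy} below is fixed.
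\end{model}

If $\epsilon$ is fixed, as in \cite{embedor}, all degrees are at least $cN$, so with $\theta=1/c$ this model allows \emph{every} supergraph of $G_0$. However, an edge between components can then be recognized by its length. In practice a spurious edge appears because its endpoints were wrongly measured to be close. The next model captures this.

\begin{model}[Added edges with false lengths]\label{m2}
Take $X$ and $G_0$ as in Model \ref{m1}, with $\epsilon\le c$, and fix $s,\theta\in(0,1)$. Given $X$, the vertices are \emph{marked} independently, each with probability at most $s$. An adversary who sees $X$ and the marks adds edges between marked vertices, so that each $x$ gains at most $\theta\deg_{G_0}(x)$ of them. An added edge is a \emph{shortcut} if $G_0$ has no path of at most four edges between its endpoints. The adversary gives the shortcuts arbitrary positive lengths $\ell(x,y)$, the least of which is $\ell_*$ (with $\ell_*=\infty$ if there are none). All other edges have Euclidean length. The exponent $p$ is not fixed, and constants do not depend on it.
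\end{model}

The noise analyzed in \cite{embedor} has $s<3/(8e)$, $\theta=o(1)$ and Euclidean lengths. In Models \ref{m1} and \ref{m2}, \emph{with high probability} means with probability $1-O(1/N)$ over the samples and marks, simultaneously for all choices of the adversary. The randomness of the embedding algorithm is drawn afterwards.

\begin{model}[Gaussian noise]\label{m3}
Let $d\ge0$, and fix $p\ge0$ and $\epsilon>R>0$. The data are
\[x_i=z_i+\frac{R}{\sqrt{2\log N}}\,\xi_i,\qquad z_i\sim\nu,\quad \xi_i\sim\mathrm{Normal}(0,I_D),\]
all independent, and the cluster of $x_i$ is the component containing $z_i$. The graph $G$ is the $\epsilon$-radius graph of $X$, with Euclidean lengths.
\end{model}

With this scaling the largest displacement is about $R$. The case $d=0$ is a Gaussian mixture.

\subsection{The EmbedOR algorithm}

\subsubsection{The metric}

The EmbedOR metric $\Delta=\Delta^{\en}$ of \cite{embedor} is the shortest path metric of $G$ with edge weights
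\begin{equation}\label{eq:energy}
\frac17\,\ell(x,y)\,\en(\kappa(x,y);p),\qquad\text{where}\quad \en(\kappa;p)=1+\Big(1-\frac{\log(1+\kappa/2)}{\log(3/2)}\Big)^p.
\end{equation}
The energy $\en$ is at least $1$, is nonincreasing in $\kappa$, is finite for $\kappa>-2$, and equals $2$ at $\kappa=0$. For negative $\kappa$ it grows exponentially in $p$. For $p=0$ it is identically $2$, which gives a multiple of the Isomap metric. All proofs are in Appendix \ref{app}.

\begin{thm}[Intra-cluster distances]\label{thm:intra}
With high probability, all $x,y$ in the same cluster satisfy
\begin{align*}
\Delta(x,y)&\le C\|x-y\| &&\text{in Model \ref{m1},}\\
\Delta(x,y)&\le d_\man(x,y)+C(\log N/N)^{1/d} &&\text{in Model \ref{m2}, for every }p\ge0.
\end{align*}
\end{thm}

\begin{thm}[Inter-cluster distances]\label{thm:inter}
In Model \ref{m2}, suppose $s+\theta<1$, and fix
\[0<\kappa_0<\frac{2(1-s-\theta)}{1+\theta}.\]
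With high probability every shortcut has curvature at most $-\kappa_0$. Consequently, with $\Lambda=\ell_*\,\en(-\kappa_0;p)$,
\begin{equation}\label{eq:lower}
7\Delta(x_i,x_j)\ge\min\{\|x_i-x_j\|,\Lambda\}\ \text{ for all }i,j,\qquad 7\Delta(x_i,x_j)\ge\Lambda\ \text{ if }i\not\sim j.
\end{equation}
\end{thm}

At the noise level of \cite{embedor}, this improves their curvature bound from $-1/2$ to $-1.7$. In Model \ref{m1} we always have $7\Delta(x,y)\ge\|x-y\|$, so \eqref{eq:lower} holds there with $\Lambda=c_\man$.

A reduction to \cite{ahk} needs $\Lambda$ to exceed the width of a cluster. We only need it to exceed, by a factor $\sqrt{\log N}$, the radius of a ball that holds about $\tau$ samples. That radius is of order
\[\varrho=(\tau/N)^{1/d}.\]

\begin{asmpt}\label{as}
The perplexity satisfies $C\log N\le\tau\le cN$, and one of the following holds.
\begin{enumerate}
\item The data follow Model \ref{m1}, and $\tau\le cN/(\log N)^{d/2}$.
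\item The data follow Model \ref{m2} with $s+\theta<1$, and $p$ is large enough that $\ell_*\,\en(-\kappa_0;p)\ge C\varrho\sqrt{\log N}$.
\end{enumerate}
\end{asmpt}

\begin{thm}[Convergence of tSNE]\label{thm:tsne}
Under Assumption \ref{as}, the following holds with high probability. If $\alpha h\le cN$, then tSNE with the metric $\Delta$, run for
\[T=\Big\lceil\frac{CN\log N}{\alpha h\varrho^2}\Big\rceil\]
steps, returns a full visualization with probability at least $1-O\big(\frac1N+\frac{N\log^2N}{\alpha^2\varrho^4}\big)$.
\end{thm}

\begin{rmk}[Choice of $p$]
In the setting of \cite{embedor}, keep their step size $h=1$, and take $\alpha=cN$ and $\tau=cN/(\log N)^{d/2}$. For any fixed $p$ and any added edges, tSNE then succeeds in $O(\log^2N)$ steps with probability $1-O(\log^4N/N)$. In Model \ref{m2}, suppose shortcuts look like ordinary edges, so that $\ell_*\ge c\epsilon$, and that $\tau$ is at most a constant times the degree. Then $p$ of order $\log\log N$ suffices.
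\end{rmk}

The condition $s+\theta<1$ cannot be relaxed to allow a larger sum, even for uniform sampling.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $s,\theta\in(0,1)$ satisfy $s+\theta>1$, and fix a sufficiently large $d$. Consider Model \ref{m2} with the uniform measure on two disjoint unit $d$-spheres in $\R^{d+1}$, the $\epsilon$-radius graph, and marking probability exactly $s$. With probability $1-O(1/N)$, the adversary can create an edge of positive curvature between the two clusters. Moreover, given any $\alpha,h,T$ and any $C\log N\le\tau\le N/2$, the adversary can choose the lengths so that, for every $p\ge0$, tSNE returns a full visualization with probability at most $0.51$.
\end{thm}

\begin{rmk}[The role of curvature]\label{rmk:p0}
Our results for Models \ref{m1} and \ref{m3} allow $p=0$, so curvature is not the reason for success there. In Model \ref{m2} it is essential. The proof of Theorem \ref{thm:sharp} shows that with $p=0$ a single shortcut already brings the success probability down to $0.51$, for any $s,\theta>0$.
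\end{rmk}

\subsubsection{The stochastic embedding}

EmbedOR does not run \eqref{eq:tsne}. It forms the unnormalized affinities
\[a_{ij}=\tfrac12e^{-\Delta_{ij}^2/\sigma_i^2}+\tfrac12e^{-\Delta_{ij}^2/\sigma_j^2},\qquad Z=\sum_{i<j}a_{ij},\qquad \bar Z=\sum_{i<j}(1-a_{ij}),\]
and repeats the following step $T$ times \cite[Algorithm 2]{embedor}. Here $\eta$ is the learning rate, and $\lambda$ is the repulsion weight, with default value $N^{-2}$. The two points of a pair move simultaneously.
\begin{enumerate}
\item Draw a pair $\{i,j\}$ with probability $a_{ij}/Z$. Move each of its points by $\eta\nabla\log f_{ij}$.
\item Draw a pair $\{i',j'\}$ with probability $(1-a_{i'j'})/\bar Z$. Move each of its points by $\eta\lambda(\bar Z/Z)\nabla\log(1-f_{i'j'})$.
\end{enumerate}
We add two safeguards that are not in the pseudocode of \cite{embedor}. First, the singular gradient $\nabla_{y_i}\log(1-f_{ij})=2f_{ij}(y_i-y_j)/\|y_i-y_j\|^2$ is replaced by any version whose norm is at most a fixed constant. Clipping achieves this, and so does adding $0.001$ to the denominator as in UMAP \cite{umap}. Second, the initial layout is any layout in a fixed ball, such as a rescaled Laplacian eigenmap, plus independent perturbations that are uniform on a fixed square. We call the result \emph{safeguarded EmbedOR}, and we fix $\eta\in(0,1/4]$.

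\begin{thm}[Convergence of EmbedOR]\label{thm:embedor}
Under Assumption \ref{as}, the following holds with high probability. Safeguarded EmbedOR with $\lambda=N^{-2}$, run for $T=\lceil CN\varrho^{-2}\log N\rceil$ steps, returns a full visualization with probability at least $1-O\big(\frac1N+\frac{\log^2N}{N\tau^2\varrho^4}\big)$.
\end{thm}

If $d\ge4$, this probability tends to one for every perplexity allowed by Assumption \ref{as}. If $d\le3$, it does so when $\tau\ge N^{(4-d)/(2d+4)}\log N$.

\subsubsection{Ambient noise}

Gaussian noise surrounds each component with a sparse fringe of samples, which may be adjacent in $G$ to other clusters. A full visualization has to place every one of them correctly.

\begin{thm}[Gaussian threshold]\label{thm:gauss}
Consider Model \ref{m3}.
\begin{enumerate}
\item Suppose $R<c_\man/2$ and $(\log N)^C\le\tau\le\exp((\log N)^{1/3})$. With probability tending to one, tSNE with the metric $\Delta$ and $\alpha=T=1/h=N^5$ returns a full visualization. So does safeguarded EmbedOR with $T=N^5$ and $\lambda=N^{-8}$.
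\item Suppose $R>c_\man/2$. Every randomized algorithm with input $X$ returns a full visualization with probability tending to zero, even if it knows $\man$, $\nu$ and $R$.
\end{enumerate}
\end{thm}

\section{Conclusion}

The EmbedOR metric yields cluster-preserving visualizations on sparse graphs, under adversarial corruption up to the threshold $s+\theta=1$, and under Gaussian noise up to the information-theoretic limit. The guarantees hold for tSNE and for the safeguarded EmbedOR optimizer. Like those of \cite{ahk,embedor}, they concern a prescribed stopping time, and for tSNE they concern the exaggerated phase. The parameters in Theorem \ref{thm:gauss} are polynomial but far from practical, and the example in Theorem \ref{thm:sharp} has a dimension that depends on $s$ and $\theta$. We have not treated graphs of constant degree or the unbounded repulsive gradient.

\appendix

\section{Theoretical Results and Proofs}\label{app}

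We first collect standard facts. We then prove the theorems, stating each lemma where it is needed. The lemmas are proved in Section \ref{sec:lemmata}.

\subsection{Setting and assumptions}

We write $A\asymp B$ for $cB\le A\le CB$.

\textbf{Geometry.} By compactness and smoothness, the following hold uniformly in $x\in\man$.
\begin{enumerate}
\item[(G1)] $\nu(B(x,t))\le Ct^d$ for all $t>0$. For $t\le1$, the part of $B(x,t)$ in the component of $x$ has measure at least $ct^d$.
\item[(G2)] $\nu\big(B(x,(1+\zeta)t)\setminus B(x,t)\big)\le C\zeta t^d$ for $0<\zeta\le1$ and $t\le c$.
\item[(G3)] $\|x-y\|\le d_\man(x,y)\le C\|x-y\|$ for $y$ in the component of $x$.
\item[(G4)] If $\man$ has no boundary, then as $t\to0$ the ratio $\nu(B(x,t))/t^d$ converges uniformly to a continuous positive function of $x$.
\end{enumerate}

\textbf{Sampling.} Call $\bar n(B)=N\,\mathbb P(x_1\in B)$ the \emph{expected count} of a set $B$. We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl} in the following form. For a class of sets of fixed VC dimension and any sampling law, with probability at least $1-1/N$, every set $B$ in the class satisfies
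\begin{equation}\label{eq:vc}
\big|\,|X\cap B|-\bar n(B)\big|\le C\big(\sqrt{\bar n(B)\log N}+\log N\big).
\end{equation}
We work throughout on the event that \eqref{eq:vc} holds for all Euclidean balls.

In Models \ref{m1} and \ref{m2}, let $r=C(\log N/N)^{1/d}$. Cover $\man$ by at most $N$ balls of radius $r/2$ centered on $\man$. By (G1) and \eqref{eq:vc}, each holds at least a large multiple of $\log N$ samples. A union bound shows that, with probability $1-O(1/N)$, every ball $B(z,r)$ with $z\in\man$ contains an unmarked sample. (In Model \ref{m1}, all samples count as unmarked.) We work on this event too. Our hypotheses make $r/\epsilon$ and $r/\varrho$ as small as we wish.

\textbf{Transport.} If $I$ is a nonempty set of common neighbors of adjacent vertices $x$ and $y$, then
\begin{align}
W(\mu_x,\mu_y)&\le3\Big(1-\frac{|I|}{\max\{|\nb_x|,|\nb_y|\}}\Big),\label{eq:w3}\\
W(\mu_x,\mu_y)&\le2\Big(1-\frac{|I|}{|\nb_x|}\Big)+2\Big(1-\frac{|I|}{|\nb_y|}\Big).\label{eq:w2}
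\end{align}
For \eqref{eq:w3}, leave the common mass on $I$ in place and move the rest at most three hops. For \eqref{eq:w2}, pass through the uniform measure on $I$, noting that two neighbors of a vertex are at most two hops apart. Similar bounds appear in \cite{orcml}.

\subsection{Theorems}

\subsubsection{Theorem \ref{thm:intra}}

We follow a geodesic with short edges, as in \cite{bdlt,embedor}. To tolerate a constant $\theta$, we route the path through unmarked vertices. Write $\nb^0(x)$ for the set of $G_0$-neighbors of $x$.

\begin{lemma}[Overlap]\label{lem:overlap}
\textup{(a)} In Models \ref{m1} and \ref{m2}, $|\nb^0(x)|\asymp N\epsilon^d$ for all $x$, and the edges of $G_0$ have length at most $C\epsilon$. Any two samples at distance at most $c\epsilon$ are adjacent in $G_0$ and have at least $cN\epsilon^d$ common neighbors there.

\textup{(b)} For each $\zeta>0$ there is $c_\zeta>0$ with the following property. If $\epsilon\le c_\zeta$, $N\epsilon^d\ge c_\zeta^{-1}\log N$ and $\|x-y\|\le c_\zeta\epsilon$, then $|\nb^0(x)\cap\nb^0(y)|\ge(1-\zeta)\max\{|\nb^0(x)|,|\nb^0(y)|\}$.
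\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:intra}]
Call a pair of samples \emph{good} if they are within distance $3r$ and at least one is unmarked. By Lemma \ref{lem:overlap}(a), a good pair is an edge of $G_0$. In Model \ref{m1}, that lemma and \eqref{eq:w3} give it curvature at least $-2+c$, so its energy is at most $C$. In Model \ref{m2}, the unmarked endpoint has gained no edges. Lemma \ref{lem:overlap}(b) and \eqref{eq:w2} therefore give
\[W\le2\Big(1-\frac{1-\zeta}{1+\theta}\Big)+2\zeta\le\frac{2\theta}{1+\theta}+4\zeta\le1\]
for a small fixed $\zeta$, since $\theta<1$. So the energy is at most $2$ for every $p$.

Cut a shortest path in $\man$ from $x$ to $y$ into $n=\lceil d_\man(x,y)/r\rceil$ equal pieces. Choose unmarked samples $v_0,\dots,v_n$ within $r$ of the $n+1$ endpoints of the pieces. Consecutive distinct points of $x,v_0,\dots,v_n,y$ form good pairs, and the total Euclidean length is at most
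\[d_\man(x,y)+2rn+2r\le3d_\man(x,y)+4r.\]
In Model \ref{m2}, this gives $\Delta(x,y)\le\frac27(3d_\man(x,y)+4r)\le d_\man(x,y)+2r$. In Model \ref{m1}, use this path and (G3) if $\|x-y\|>3r$, and use the edge $xy$ otherwise.
\end{proof}

\subsubsection{Theorem \ref{thm:inter}}

\begin{proof}
Define $s'>s$ by $\kappa_0=2(1-s'-\theta)/(1+\theta)$. Every vertex has at least $C\log N$ neighbors in $G_0$. By Hoeffding's inequality and a union bound, with probability $1-O(1/N)$ at most a fraction $s'$ of each set $\nb^0(x)$ is marked.

Let $ab$ be a shortcut. Define
\[F(v)=\begin{cases}
3/2&\text{if $v\in\nb^0(a)$ is unmarked},\\
1/2&\text{for every other $v$ within two $G_0$-hops of $a$},\\
-3/2&\text{if $v\in\nb^0(b)$ is unmarked},\\
-1/2&\text{for all remaining $v$}.
\end{cases}\]
We check that $F$ is $1$-Lipschitz on $G$. Only edges at a vertex with $|F|=3/2$ need attention. Such a vertex is unmarked, so all its edges belong to $G_0$. An edge from a vertex with $F=3/2$ ends within two $G_0$-hops of $a$, where $F\ge1/2$. An edge from a vertex with $F=-3/2$ ends within two $G_0$-hops of $b$, hence at least three from $a$, where $F\le-1/2$.

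Let $n=|\nb^0(a)|$, and let $n'\le\theta n$ count the added neighbors of $a$ other than $b$. These are marked, so $|F|=1/2$ on them. Hence
\[\int F\,d\mu_a\ge\frac{(3/2-s')n-n'/2}{n+n'}\ge\frac{3-2s'-\theta}{2(1+\theta)}.\]
The same computation bounds $\int(-F)\,d\mu_b$ from below. Therefore
\[W(\mu_a,\mu_b)\ge\frac{3-2s'-\theta}{1+\theta}=1+\kappa_0.\]

It follows that a path using a shortcut has weight at least $\Lambda/7$. A path from $x$ to $y$ without shortcuts has weight at least $\|x-y\|/7$. Finally, the edges of $G_0$ have length at most $C\epsilon<c_\man$, so every edge between clusters is a shortcut. This proves \eqref{eq:lower}.
\end{proof}

\subsubsection{Theorems \ref{thm:tsne} and \ref{thm:embedor}}

Let $\Pi$ be the orthogonal projection of $\R^N$ that replaces each entry by the mean over its cluster. Call a symmetric nonnegative matrix $w$ \emph{$g$-clustered} if $w_{ij}\le N^{-20}$ whenever $i\not\sim j$, and
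\[\sum_{i<j,\ i\sim j}w_{ij}(v_i-v_j)^2\ge g\,\|v-\Pi v\|^2\qquad\text{for all }v\in\R^N.\]

\begin{lemma}[Affinities]\label{lem:aff}
Under Assumption \ref{as}, with high probability, $P$ is $c\varrho^2$-clustered with row sums at most $C$, the matrix $(a_{ij})$ is $c\tau\varrho^2$-clustered, and $Z\asymp N\tau$.
\end{lemma}

\begin{lemma}[tSNE iterates]\label{lem:tsne}
Suppose $P$ is $g$-clustered, and put $\beta=\alpha h/N$. If $\beta\sum_jP_{ij}\le1/2$ for all $i$ and $6g^{-1}\log N\le\beta T\le N^{10}$, then tSNE returns a full visualization with probability $1-O((1+h^2T^2)/N)$.
\end{lemma}

\begin{lemma}[EmbedOR iterates]\label{lem:sgd}
Suppose $(a_{ij})$ is $g$-clustered and $Z\le N^2/8$, and put $t=\eta T/Z$. If $T\ge N\log N$ and $Cg^{-1}\log N\le t\le N^{10}$, then safeguarded EmbedOR returns a full visualization with probability $1-O(1/N+\lambda^2N^3t^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tsne}]
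Here $\beta\le c$ and $\beta T\asymp\varrho^{-2}\log N$, with $\varrho\ge1/N$. By Lemma \ref{lem:aff}, the hypotheses of Lemma \ref{lem:tsne} hold with $g=c\varrho^2$ once the constant in $T$ is large. The stated probability follows from $hT\asymp N\log N/(\alpha\varrho^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embedor}]
By Lemma \ref{lem:aff}, $Z\asymp N\tau$, so $Z\le N^2/8$ and $t\asymp\log N/(\tau\varrho^2)$. Apply Lemma \ref{lem:sgd} with $g=c\tau\varrho^2$ and $\lambda=N^{-2}$.
\end{proof}

\subsubsection{Theorem \ref{thm:sharp}}

The adversary builds one edge between the clusters that no exponent $p$ can stretch, and makes it so short that its endpoints become indistinguishable.

\begin{proof}
\emph{Step 1: a positively curved edge.} Fix $\zeta>0$ with $7\zeta<s$, $3\zeta<1-s$ and $1-s+4\zeta\le\theta(1-\zeta)$. Take $d$ with $(15/16)^{d/2}\le\zeta/4$. Let $k=N\nu(B(x,\epsilon))$, which is the same for all $x\in\man$. By \eqref{eq:vc} and Hoeffding's inequality, the following hold with probability $1-O(1/N)$.
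\begin{enumerate}
\item[(i)] Every vertex has between $(1-\zeta)k$ and $(1+\zeta)k$ neighbors in $G_0$. At least $(s-\zeta)k$ of them are marked, and at least $(1-s-\zeta)k$ are unmarked.
\item[(ii)] Every ball of radius $\epsilon\sqrt{15/16}$ holds at most $\zeta k$ samples.
\end{enumerate}
For (ii), note that when $\epsilon$ is small such a ball meets $\man$ in a spherical cap of expected count at most $2(15/16)^{d/2}k$. Two balls of radius $\epsilon$ whose centers are at least $\epsilon/2$ apart intersect inside a ball of radius $\epsilon\sqrt{15/16}$, so they share at most $\zeta k$ samples.

Choose marked vertices $a$ and $b$ in different clusters, and set
\[n_1=\lceil(1-s-2\zeta)k\rceil,\qquad n_2=\lceil(s-\zeta)k\rceil,\qquad n_3=\lceil5\zeta k\rceil.\]
By (i) and (ii), there is a set $V_a$ of $n_1$ unmarked neighbors of $a$ at distance at least $\epsilon/2$ from $a$. Each vertex of $V_a$ has at least $(s-2\zeta)k>\zeta k$ marked neighbors outside $B(a,\epsilon)$. Each vertex outside $B(a,\epsilon)$ has at most $\zeta k$ neighbors in $V_a$. By Hall's theorem, $G_0$ contains a matching from $V_a$ onto a set $U_a$ of marked vertices outside $B(a,\epsilon)$. Choose also a set $S_a$ of $n_2$ marked neighbors of $a$, and a subset $S_a'$ of size $n_3$. Define the same sets for $b$.

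The adversary adds the edge $ab$, all edges from $b$ to $U_a\cup S_a'$, all edges from $a$ to $U_b\cup S_b'$, and a perfect matching between $S_a\setminus S_a'$ and $S_b\setminus S_b'$. All endpoints are marked. The vertices $a$ and $b$ each gain $n_1+n_3+1\le(1-s+4\zeta)k\le\theta(1-\zeta)k$ edges, and any other vertex gains at most one. So these additions are allowed.

Let $n=\max\{|\nb_a|,|\nb_b|\}\le(1+\zeta)k+n_1+n_3$. We transport $\mu_a$ to $\mu_b$ as follows. Leave mass $1/n$ on each vertex of $S_a'\cup S_b'$. Move mass $1/n$ along each edge of the three matchings
\[V_a\to U_a,\qquad U_b\to V_b,\qquad S_a\setminus S_a'\to S_b\setminus S_b'.\]
This accounts for mass $n'/n$, where $n'=2n_1+n_2+n_3$ and $n-n'\le(1+\zeta)k-n_1-n_2\le4\zeta k$. Move the remaining mass at most three hops. Then
\[nW(\mu_a,\mu_b)\le(n'-2n_3)+3(n-n')=n-2n_3+2(n-n')\le n-2\zeta k,\]
so $\kappa(a,b)>0$.

\emph{Step 2: failure of tSNE.} Give $ab$ length $\ell$, and give every other edge its Euclidean length. For every $p$, the weight of $ab$ is at most $2\ell/7$. Suppose the claim is false. Then there are $\ell_m\to0$ and exponents $p_m$ for which tSNE succeeds with probability above $0.51$. The corresponding metrics $\Delta_m$ are uniformly bounded by Theorem \ref{thm:intra}. Along a subsequence they converge to a pseudometric $\Delta_\infty$ with $\Delta_\infty(a,b)=0$. By the triangle inequality, exchanging $a$ and $b$ preserves $\Delta_\infty$.

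We claim that the affinities converge too. By Theorem \ref{thm:intra}, each sample $x$ has another sample within $\Delta_\infty$-distance $Cr$. Every edge except $ab$ weighs at least a seventh of its Euclidean length. So all samples within $\Delta_\infty$-distance $Cr$ of $x$ lie within Euclidean distance $C'r$ of $x$, $a$ or $b$, and there are $O(\log N)$ of them. In particular, fewer than $\tau$ samples tie as the nearest to $x$. As the bandwidth at $x$ runs over $(0,\infty)$, the entropy therefore increases strictly from a value below $\log\tau$ to $\log(N-1)$. Hence the bandwidth is uniquely determined and depends continuously on the distances at $\Delta_\infty$. This proves the claim.

For a given initialization, the output of tSNE is continuous in $P$, and the inequalities \eqref{eq:full} define a closed set. By the reverse Fatou lemma, the output for $\Delta_\infty$ satisfies \eqref{eq:full} with probability at least $0.51$. By symmetry, the same holds for the partition in which $a$ and $b$ trade clusters. So both hold with probability at least $0.02$. Take $a'\ne a$ in the cluster of $a$, and $b'\ne b$ in the cluster of $b$. When both hold,
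\[\|y_a-y_{a'}\|\le\tfrac12\|y_a-y_{b'}\|\le\tfrac14\|y_a-y_{a'}\|,\]
and so $y_a=y_{a'}$.

On the other hand, $\|y_a-y_{a'}\|^2$ is a real-analytic function of the initialization on all of $\R^{2N}$. It is not identically zero, because each step moves a point by at most $h(\alpha+1)/2$ and the two points may start arbitrarily far apart. Its zero set thus has measure zero, a contradiction.

Step 2 used the curvature of $ab$ only to bound its weight by $2\ell/7$. For $p=0$ that bound is automatic, which justifies Remark \ref{rmk:p0}.
\end{proof}

\subsubsection{Theorem \ref{thm:gauss}}

Write $L=\log N$, let $u(x)$ be the Euclidean distance from $x$ to $\man$, and put $\psi(t)=N^{-t^2/R^2}$. The density of a sample is $\phi(x)=(L/\pi R^2)^{D/2}\int\psi(\|x-z\|)\,d\nu(z)$. For $t\le2R$ we have $\psi(t+1/L)\ge c\,\psi(t)$. Integrating over the points $z$ within $1/L$ of a nearest point to $x$, and using (G1), we obtain the first inequality in
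\begin{equation}\label{eq:dens}
cL^{D/2-d}\,\psi(u(x))\le\phi(x)\le CL^{D/2}\,\psi(u(x)).
\end{equation}
The lower bound holds when $u(x)\le2R$, and the upper bound holds everywhere.

\begin{proof}[Proof of part 1]
Define $u_*$ by $N\psi(u_*)=L^{-D}$, so that $u_*\to R$. A given displacement exceeds $u_*$ with probability at most $CL^{D/2-1}\psi(u_*)$. So, with probability tending to one, none does. Then each cluster consists of exactly the samples within $u_*$ of its component, and different clusters are at distance at least $c_\man-2u_*\ge c$. We also assume \eqref{eq:vc} for the sets $B(x,t)\cap\{u\ge t'\}$. These form a class of fixed VC dimension, because the sets $\{u\ge t'\}$ are nested.

\emph{Step 1: the metric.} Let $c_1=(\epsilon-R)/4$. Suppose $\|x-y\|\le c_1$, and let $z\in\man$ be nearest to $x$. The ball $B(z,c_1)$ holds at least $cN$ samples, all within $u_*+2c_1<\epsilon$ of both $x$ and $y$. By \eqref{eq:w3}, $\kappa(x,y)\ge-2+c$. Multiplying $\Delta$ by $7$ does not change the affinities, so we may assume that for a constant $K$,
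\begin{equation}\label{eq:bilip}
\Delta(x,y)\ge\|x-y\|\ \text{ always},\qquad \Delta(x,y)\le K\|x-y\|\ \text{ if }\|x-y\|\le c_1.
\end{equation}

\emph{Step 2: distances to neighbors.} Let $\Delta_{(n)}(x)$ be the $n$th smallest distance from the sample $x$ to another sample. We claim that
\begin{equation}\label{eq:radius}
\Delta_{(n)}(x)\le C\,\frac{\log n}L\qquad\text{for }L^2\le n\le3\tau.
\end{equation}
Put $t=C'\log n/L$. Move from $x$ toward a nearest point of $\man$ by $\min\{u(x),t/2\}$, reaching a point $x'$ with $u(x')\le u_*-t/2$. By \eqref{eq:dens}, the ball $B(x',1/L)\subset B(x,t)$ has expected count at least
\[cL^{-D-d}N\psi(u_*-t/2)\ge cL^{-2D-d}e^{Lt/(2R)}\ge8n\]
if $C'$ is large. Now \eqref{eq:vc} and \eqref{eq:bilip} give \eqref{eq:radius}.

Let $m=\lfloor\tau/2\rfloor$. We also claim that
\begin{equation}\label{eq:double}
\Delta_{(m)}(x)>2\Delta_{(1)}(x).
\end{equation}
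Let $t$ now be the Euclidean distance from $x$ to the nearest other sample. By \eqref{eq:radius}, $t\le C\log L/L$. The ball $B(x,t/2)$ holds one sample, so its expected count is at most $CL$. By \eqref{eq:dens}, $\phi$ varies by a factor of at most $L^C$ on $B(x,2Kt)$. That ball therefore holds at most $L^{C'}$ samples, which is fewer than $m$ by the lower bound on $\tau$. By \eqref{eq:bilip}, it contains every sample within $\Delta$-distance $2\Delta_{(1)}(x)$ of $x$. This proves \eqref{eq:double}. In particular, fewer than $\tau$ samples tie as the nearest to $x$, and more than $\tau$ are at finite distance, so the bandwidths exist.

\emph{Step 3: the affinities.} Let $p_{(n)}$ be the $n$th largest entry of $p_{\cdot|i}$, and let $\delta$ be the mass outside the $m$ largest entries. With $H_2$ the binary entropy,
\[\log\tau\le\log m+H_2(\delta)+\delta L.\]
Since $\tau\ge2m$, this forces $\delta\ge c/L$, and so $p_{(m)}\ge c/(NL)$. By \eqref{eq:double},
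\[\frac c{NL}\le\frac{p_{(m)}}{p_{(1)}}\le\exp\Big(-\frac{3\Delta_{(m)}(x_i)^2}{4\sigma_i^2}\Big),\qquad\text{so}\qquad e^{-\Delta_{(m)}(x_i)^2/\sigma_i^2}\ge2N^{-3/2}.\]
Say that $x$ \emph{points to} $y\ne x$ if $\Delta(x,y)\le\Delta_{(m)}(x)$, and let $\Gamma$ be the resulting undirected graph. We have shown that $P_{ij}$ and $a_{ij}$ are at least $N^{-3/2}$ on the edges of $\Gamma$.

The entropy of $p_{\cdot|i}$ is at least $\log Z_i$, so $2N^{-3/2}\le Z_i\le\tau$. With $n=\lceil2\tau\rceil$, we get $\tau\ge Z_i\ge2\tau e^{-\Delta_{(n)}(x_i)^2/\sigma_i^2}$. By \eqref{eq:radius} and the upper bound on $\tau$,
\[\sigma_i^2\le\Delta_{(n)}(x_i)^2/\log2=o(1/L).\]
Different clusters are at distance at least $c$, so $P_{ij}$ and $a_{ij}$ are at most $N^{-20}$ when $i\not\sim j$.

\emph{Step 4: each cluster is connected in $\Gamma$.} The edges of $\Gamma$ have length $o(1)$, so they stay within clusters. Put $t_x=\Delta_{(m)}(x)/(3K)$. By \eqref{eq:bilip}, $x$ points to every other sample in $B(x,3t_x)$, and the samples it points to, at least $m$ in number, all lie in $B(x,3Kt_x)$. By \eqref{eq:vc} and \eqref{eq:dens},
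\[t_x\ge t_0:=\big(cm/(NL^{D/2})\big)^{1/D}.\]
Since $t_0\le1/L$, every ball $B(z,t_0)$ with $z\in\man$ has expected count at least $cmL^{-d}\ge L^2$, and so contains a sample. Call the set of samples within $t_0$ of a component its \emph{core}. Following a path in the component in steps of length at most $t_0$, we can join any two core samples by a chain of samples with gaps at most $3t_0$. So each core is connected in $\Gamma$.

Call $x$ a \emph{sink} if it points to no sample with a smaller value of $u$. Every sample is connected in $\Gamma$ to a sink. For a sink $x$, the set $B(x,3Kt_x)\cap\{u\ge u(x)\}$ holds at least $m$ samples, so
\[NL^{D/2}\,\psi(u(x))\,t_x^D\ge cm.\]
Suppose $u(x)\ge2t_x$. Move from $x$ toward a nearest point of $\man$ by $2t_x$, and take the ball of radius $t_x$ about the point reached. It lies in $B(x,3t_x)\cap\{u<u(x)\}$. By \eqref{eq:dens} and the last display, its expected count is at least $cmL^{-d}$, so it contains a sample. This is impossible for a sink. Hence $u(x)<2t_x$, and $x$ is within $2t_x+t_0\le3t_x$ of a core sample. Every sink is thus connected to the core of its cluster.

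\emph{Step 5: conclusion.} Take a unit vector with mean zero on a cluster. Some entry has absolute value at least $N^{-1/2}$, and another has the opposite sign. By the Cauchy--Schwarz inequality along a path of $\Gamma$ between them, the squared differences along that path sum to at least $N^{-2}$. So $P$ and $(a_{ij})$ are both $N^{-7/2}$-clustered.

The row sums of $P$ are at most $N/2$. Hence Lemma \ref{lem:tsne} applies with $\beta=1/N$, $\beta T=N^4$ and $hT=1$. For EmbedOR, $Z=\frac12\sum_iZ_i$ lies in $[N^{-1/2},N\tau]$, so $\eta N^4/\tau\le\eta T/Z\le N^{11/2}$. Lemma \ref{lem:sgd} applies and gives failure probability $O(1/N)$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $o$ be the midpoint of a closest pair of points in different components. By the triangle inequality, $u(o)=c_\man/2$. On $B(o,1/L)$, the argument for \eqref{eq:dens} shows that each of these two components contributes at least $cL^{D/2-d}\psi(c_\man/2)$ to $\phi$, while $\phi\le CL^{D/2}\psi(c_\man/2)$. So for a sample in this ball, every label has conditional probability at most $1-cL^{-d}$ given $X$. The expected count of the ball is $N^{1-c_\man^2/(4R^2)-o(1)}$, so with probability tending to one it holds at least $N^c$ samples. The labels are independent given $X$. On that event, each labeling of $X$ therefore has conditional probability at most $\exp(-cN^cL^{-d})$.

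In a full visualization, every nonempty cluster has the form $\{l:\|y_l-y_i\|\le\|y_j-y_i\|\}$: take $i$ in the cluster, and take $j$ in the cluster with $y_j$ farthest from $y_i$. So a given layout is a full visualization for at most $(N^2+1)^{n_C}$ labelings. Given $X$, the output of the algorithm is independent of the labels. Its success probability is thus at most $(N^2+1)^{n_C}\exp(-cN^cL^{-d})+o(1)$, which tends to zero.
\end{proof}

\subsection{Lemmata}\label{sec:lemmata}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Both graphs join $x$ and $z$ exactly when $\|x-z\|\le\max\{e(x),e(z)\}$, where $e(x)$ is either $\epsilon$ or the distance from $x$ to its $k$th nearest neighbor. By (G1) and \eqref{eq:vc}, $e(x)\asymp\epsilon$ for all $x$. Part (a) follows from this and the same two facts.

For (b), fix a small $\zeta'>0$. If $c_\zeta$ is small enough, then $|e(z)/e(x)-1|\le\zeta'$ for all samples $z$ within $C\epsilon$ of $x$. This is trivial for the $\epsilon$-radius graph, and follows from (G4) and \eqref{eq:vc} for the $k$-NN graph. Let $\|x-y\|\le\zeta'e(x)$. Then both $\nb^0(x)\cup\{x\}$ and $\nb^0(y)\cup\{y\}$ contain every sample of $B(x,(1-2\zeta')e(x))$ and lie in $B(x,(1+2\zeta')e(x))$. By (G2) and \eqref{eq:vc}, the sample counts of these two balls differ by at most $C\zeta'N\epsilon^d$. The degrees are at least $cN\epsilon^d$, so it suffices to take $\zeta'$ to be a small multiple of $\zeta$.
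\end{proof}

The proof of Lemma \ref{lem:aff} needs a Poincar\'e inequality for the sample. Much finer spectral estimates are known \cite{gghs}. We include the standard coarse argument, which works at logarithmic degree in every dimension.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Let $X$ be as in Models \ref{m1} and \ref{m2}, and let $C\log N\le\tau\le cN$. For every $v\in\R^N$,
\[\mathcal D(v):=\sum_{\substack{i<j,\ i\sim j\\ \|x_i-x_j\|\le\varrho}}(v_i-v_j)^2\ge c\tau\varrho^2\|v-\Pi v\|^2.\]
\end{lemma}

\begin{proof}
Cover $\man$ by the relative interiors of finitely many closed coordinate cubes $Q$, each a bi-Lipschitz image of $[0,1]^d$. Divide each cube into a grid of $n^d$ cells, with $n\asymp1/\varrho$, so that the union of two adjacent cells has diameter at most $\varrho$. By (G3), each cell contains a set $\man\cap B(z,c\varrho)$ with $z\in\man$. By (G1) and \eqref{eq:vc}, each cell holds $\asymp\tau$ samples.

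Identify a cell with the set $A$ of its sample indices, and let $\bar v_A$ be the mean of $v$ over it. For adjacent cells $A,A'$,
\[\sum_{i\in A}(v_i-\bar v_A)^2=\frac1{|A|}\sum_{\substack{i,j\in A\\ i<j}}(v_i-v_j)^2,\qquad(\bar v_A-\bar v_{A'})^2\le\frac1{|A||A'|}\sum_{i\in A,\,j\in A'}(v_i-v_j)^2.\]
The Laplacian of the grid graph has spectral gap at least $c/n^2$. So the average $m_Q$ of the cell means satisfies $\sum_A(\bar v_A-m_Q)^2\le Cn^2\mathcal D(v)/\tau^2$. Combining these bounds,
\[\sum_{x_i\in Q}(v_i-m_Q)^2\le\frac{C\,\mathcal D(v)}{\tau\varrho^2}.\]
Two cubes with overlapping interiors share at least $cN$ samples, so $N(m_Q-m_{Q'})^2$ obeys a bound of the same form. Any two cubes in a component are linked by a chain of overlapping cubes of bounded length. Hence, on each cluster, $v$ is within squared distance $C\mathcal D(v)/(\tau\varrho^2)$ of a constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:aff}]
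In both cases of Assumption \ref{as}, \eqref{eq:lower} holds with $\Lambda\ge C\varrho\sqrt{\log N}$. By Theorem \ref{thm:intra} and (G3),
\begin{equation}\label{eq:upper}
\Delta_{ij}\le C(\|x_i-x_j\|+r)\qquad\text{for }i\sim j.
\end{equation}
Let $K$ be a large constant, chosen below, and consider a bandwidth $\sigma\in[\varrho/K,K\varrho]$. We take the constants of Assumption \ref{as} so that $r\le\sigma\le1$ and $e^{-\Lambda^2/(98\sigma^2)}\le N^{-20}$ on this range. Fix $i$, and put $b_j=\Delta_{ij}^2/\sigma^2$. Then
\begin{equation}\label{eq:partition}
cN\sigma^d\le\sum_{j\ne i}e^{-b_j}\le\sum_{j\ne i}e^{-b_j/2}\le1+\sum_{j\ne i}e^{-\|x_i-x_j\|^2/(98\sigma^2)}\le CN\sigma^d,
\end{equation}
with constants independent of $K$. The first inequality uses \eqref{eq:upper} for the samples of the same cluster in $B(x_i,\sigma)$. The third uses \eqref{eq:lower}. The last follows by summing over shells, since $B(x_i,t)$ holds at most $CNt^d$ samples for $t\ge r$.

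At bandwidth $\sigma$, the entropy is
\[H(\sigma)=\log\sum_je^{-b_j}+\frac{\sum_jb_je^{-b_j}}{\sum_je^{-b_j}}.\]
Since $be^{-b}\le e^{-b/2}$, \eqref{eq:partition} gives $|H(\sigma)-\log(N\sigma^d)|\le C_1$, with $C_1$ independent of $K$. Choose $K$ with $d\log K>C_1$. Then $H(\varrho/K)<\log\tau<H(K\varrho)$. The function $H$ is continuous and nondecreasing, so $\sigma_i\in[\varrho/K,K\varrho]$.

By \eqref{eq:partition}, $Z_i\asymp\tau$. Hence $Z=\frac12\sum_iZ_i\asymp N\tau$ and $P_{ij}\asymp a_{ij}/\tau$. Applying \eqref{eq:partition} at $\sigma=K\varrho$ bounds the row sums of $(a_{ij})$ by $C\tau$, and so those of $P$ by $C$. For $i\not\sim j$, \eqref{eq:lower} and $Z_i,Z_j\ge1$ give $P_{ij}\le a_{ij}\le N^{-20}$. For $i\sim j$ with $\|x_i-x_j\|\le\varrho$, \eqref{eq:upper} gives $a_{ij}\ge c$. Lemma \ref{lem:poincare} now supplies both spectral gaps.
\end{proof}

In the last two proofs, we show that each point ends near the initial centroid of its cluster. This is enough, by the following variant of an argument in \cite{ahk}. We regard a layout as an $N\times2$ matrix $Y$, so the rows of $\Pi Y^0$ are the initial centroids.

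\begin{lemma}[Centroids]\label{lem:centroid}
Let $\delta>0$. For either initialization, with probability $1-O(N\delta^2)$, every layout whose rows are within $\delta$ of the corresponding rows of $\Pi Y^0$ is a full visualization.
\end{lemma}

\begin{proof}
The mean of $n$ independent uniform variables on a fixed interval has density at most $C\sqrt n$. For $n\ge2$, this follows by Fourier inversion from $\int|\sin x/x|^n\,dx\le C/\sqrt n$. So the centroids are independent, with planar densities at most $CN$. With probability $1-O(N\delta^2)$, they are pairwise more than $6\delta$ apart. Distances within a cluster are then at most $2\delta$, and distances between clusters exceed $4\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tsne}]
We may assume $hT\le\sqrt N$, since otherwise there is nothing to prove. Write step $n$ of \eqref{eq:tsne} as $Y^n=A_nY^{n-1}+E_n$. Here $I-A_n$ is the graph Laplacian with weights $\beta P_{ij}f_{ij}$ on the pairs $i\sim j$, and $E_n$ collects the repulsion and the attraction between clusters. The matrix $A_n$ is symmetric and stochastic, with diagonal entries at least $1/2$, so it is positive semidefinite. Also $A_n\Pi=\Pi A_n=\Pi$.

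Suppose $Y^{n-1}$ has diameter at most $1$. Then $f_{ij}\ge1/2$, so $\sum_jq_{ij}\le2/N$. We always have $f_{ij}\|y_i-y_j\|\le1/2$. Each row of $E_n$ therefore has norm at most $h/N+\beta N^{-19}$. Multiplying by a stochastic matrix does not increase the largest row norm. By induction on $n\le T$, each row of $Y^n$ is within $hT/N+N^{-9}=o(1)$ of the corresponding row of $A_n\cdots A_1Y^0$. The latter lies in the initial square, so the diameter stays below $1$ and the induction continues.

Since $f_{ij}\ge1/2$, each $A_n$ has norm at most $1-\beta g/2$ on the kernel of $\Pi$. Thus, in the Frobenius norm,
\[\|A_T\cdots A_1Y^0-\Pi Y^0\|\le e^{-\beta gT/2}\sqrt N\le N^{-5/2}.\]
Apply Lemma \ref{lem:centroid} with $\delta=(hT+1)/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sgd}]
We may assume $\lambda Nt\le N^{-1/2}$, since otherwise there is nothing to prove. We have $\nabla_{y_i}\log f_{ij}=2f_{ij}(y_j-y_i)$. So the attractive move of step $n$ multiplies the layout by the doubly stochastic matrix
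\[A_n=I-\chi(e_i-e_j)(e_i-e_j)^{\top},\qquad\chi=2\eta f_{ij}\le\tfrac12,\]
where $e_1,\dots,e_N$ is the standard basis. The repulsive move shifts two points, each by at most $\delta_0=C\eta\lambda N^2/Z$.

\emph{Step 1: the accumulated repulsion.} Define $\omega^0=0\in\R^N$ and $\omega^n=A_n\omega^{n-1}+e_{i'}+e_{j'}$, where $\{i',j'\}$ is the repulsive pair of step $n$. By induction, row $l$ of $Y^n-A_n\cdots A_1Y^0$ has norm at most $\delta_0\omega^n_l$.

Let $\Phi_n=\sum_l\exp(\omega^n_l)$. By convexity, applying a doubly stochastic matrix does not increase this sum, however the matrix depends on the past. Since $\bar Z\ge N^2/4$, a given index lies in the repulsive pair with probability at most $4/N$, independently of all earlier draws. Hence
\[\E[\Phi_n\mid\text{past}]\le\Big(1+\frac{4(e-1)}N\Big)\Phi_{n-1}\le e^{7/N}\Phi_{n-1}.\]
So $e^{-7n/N}\Phi_n$ is a nonnegative supermartingale starting at $N$. With probability at least $1-1/N$, it never exceeds $N^2$. On that event, $\omega_l^n\le7T/N+2\log N\le9T/N$ for all $l$ and all $n\le T$. All rows of $Y^n-A_n\cdots A_1Y^0$ then have norm at most
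\[\delta_1=9\delta_0T/N=O(\lambda Nt)=o(1).\]
The rows of $A_n\cdots A_1Y^0$ lie in the convex hull of the initial layout. So, on the same event, all $f_{ij}$ stay above a constant $f_0>0$.

\emph{Step 2: contraction within clusters.} Let $\Omega_n$ be the event that the first $n$ attractive pairs each lie within a cluster, and that all $f_{ij}\ge f_0$ in the layouts $Y^0,\dots,Y^n$. Some attractive pair crosses clusters with probability at most $TN^{-18}/Z=O(1/N)$. With Step 1, this gives $\mathbb P(\Omega_T)=1-O(1/N)$.

Let $U^n=A_n\cdots A_1(I-\Pi)Y^0$. On $\Omega_n$, we have $\Pi U^n=0$ and $A_n\cdots A_1Y^0=\Pi Y^0+U^n$. If the next attractive pair is $\{i,j\}$, then on $\Omega_n$
\[\|U^{n+1}\|^2=\|U^n\|^2-2\chi(1-\chi)\|U_i^n-U_j^n\|^2\le\|U^n\|^2-2\eta f_0\|U_i^n-U_j^n\|^2.\]
Average over the pair, and use the spectral gap and $\Omega_{n+1}\subset\Omega_n$:
\[\E\big[\|U^{n+1}\|^2\mathbf 1_{\Omega_{n+1}}\big]\le e^{-2\eta f_0g/Z}\,\E\big[\|U^n\|^2\mathbf 1_{\Omega_n}\big].\]
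Therefore $\E[\|U^T\|^2\mathbf 1_{\Omega_T}]\le CNe^{-2f_0gt}\le N^{-3}$. By Markov's inequality, with probability $1-O(1/N)$ both $\Omega_T$ holds and $\|U^T\|\le1/N$.

Combining the two steps, with probability $1-O(1/N)$ every row of $Y^T$ is within $\delta_1+1/N$ of the corresponding row of $\Pi Y^0$. Lemma \ref{lem:centroid} with $\delta=\delta_1+1/N$ completes the proof.
\end{proof}

\end{document}
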